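# The Least Local Complexity Number of a Barrier Function

Claude

*Autonomous unpublished manuscript*

*Bai, Lesaja, Mansouri, Roos and Zangiabadi attached to a barrier function a local complexity number $\gamma(x)=\kappa(x)\sqrt{\nu(x)}$. We ask how small this number can be. On every open convex set of dimension at least two that contains no line, the infimum of $\gamma=\sup_x\gamma(x)$ over all barrier functions is exactly $1/\sqrt2$. A finite $\gamma$ suffices for a full Newton step method. From a well-centered start, the method needs $O((\gamma/\rho)\log(1/\varepsilon))$ iterations if the optimality gap on the central path is $O(\mu^\rho)$. We then determine the trade-off between $\gamma$ and $\rho$. Suppose that along the central paths to a vertex the logarithmic derivative of the gap tends to $\rho$. Then $\gamma$ is at least an explicit function of $\rho$ and the optimal barrier parameter $\vartheta$ of the tangent cone. This function increases from $1/\sqrt2$ to $\sqrt\vartheta$, and the bound is sharp on every proper cone. Slightly weaker bounds hold when the logarithmic derivative is only bounded below.*

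**Keywords:** *Convex optimization, Interior-point method, Local self-concordance, Complexity number, Optimal barrier.*

**AMS Subject Classification:** 90C25, 90C51.

## 1. Introduction

In the theory of Nesterov and Nemirovskii [10], the iteration bound of a short-step interior-point method depends on two constants $\kappa$ and $\nu$ of a self-concordant barrier function (SCBF). They enter through the complexity number $\kappa\sqrt\nu$; see Glineur [2].

Much is known about the least value of this number. It is at least $\sqrt n$ on an $n$-dimensional polytope with a simple vertex [10, Proposition 2.3.6]. Lee and Yue [8] proved that $\sqrt n$ can be achieved on every $n$-dimensional convex domain without lines. For logarithmically homogeneous barriers on a cone $K$, the least value is $\sqrt{\vartheta(K)}$, where $\vartheta(K)$ is the optimal barrier parameter. This parameter was found for homogeneous cones by Güler and Tunçel [3], and for the three-dimensional power cones by Zhang et al. [14]. Lower bounds for general cones are due to Hildebrand [4] and Pirau and Hildebrand [11].

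In all these results $\kappa$ and $\nu$ are bounded separately. Bai et al. [1] replaced them by their pointwise values $\kappa(x)$ and $\nu(x)$. They estimated $\gamma(x)=\kappa(x)\sqrt{\nu(x)}$ for barriers based on kernel functions, along the central path of a self-dual linear optimization problem in $n$ variables. Their best bounds tend to $\frac12\sqrt{2n}$, against $\sqrt{2n}$ for the logarithmic barrier. They also asked whether local self-concordance can be used in the design of algorithms.

The factor $\frac12$ suggests a question that does not seem to have been considered. How small can the local complexity number be if all barrier functions are allowed, and what does a small value cost?

The answer to the first part depends neither on the domain nor on its dimension $n\ge2$: the infimum of $\gamma=\sup_x\gamma(x)$ is $1/\sqrt2$. The cost is that the optimality gap on the central path decreases like $\mu^\rho$ with a small exponent $\rho$. We say that a barrier has *order* $\rho$ at a vertex if the derivative of the logarithm of the gap with respect to $\ln\mu$ tends to $\rho$ on the central paths to that vertex. If the tangent cone at the vertex has optimal parameter $\vartheta$, we prove that

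$$
\gamma\ \ge\ \Gamma(\vartheta,\rho):=\frac12\sqrt{(1+\rho)^2+\Big(\sigma\sqrt\rho+\sqrt{\sigma^2\rho+(1+\rho)^2}\Big)^2},\qquad \sigma=\frac{\vartheta-2}{\sqrt{\vartheta-1}}. \tag{1}
$$

This is best possible for every proper cone and every $\rho\in(0,1]$. The extreme values are $\Gamma(\vartheta,0)=1/\sqrt2$ and $\Gamma(\vartheta,1)=\sqrt\vartheta$. The barrier in (1) need not be self-concordant or homogeneous.

Several ingredients come from earlier work. The extremal barriers are exponentials of SCBFs. They resemble the multiplicative barrier function of Iri and Imai [7], on which Newton's method was analyzed by Iri [6]. The quantity $\sigma$ and its relation to $\vartheta$ are due to Hildebrand [5]. Binary cubic forms of the kind that we maximize also occur in [1, Section 5.3].

The paper is organized as follows. Section 2 contains definitions and standard facts. In Section 3 we analyze a full Newton step method under the sole assumption that $\gamma$ is finite. In Section 4 we obtain the value $1/\sqrt2$. Section 5 is the main part, and proves (1) together with a version for barriers that have no order. Section 6 treats polyhedral and semidefinite cones, and returns to the kernel functions of [1]. Section 7 contains some final remarks.

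**Notations:** The Euclidean norm is $|\cdot|$. If the function $f$ is clear from the context, then $\|h\|_z^2=\nabla^2f(z)[h,h]$, and $\|\cdot\|_z^*$ is the dual norm. We abbreviate $[h,h,h]$ to $[h^3]$. A cone is *proper* if it is closed and convex, has interior points and contains no line. The dual cone of $K$ is $K^*$.

## 2. Short Introduction to Local Complexity Numbers

Throughout, $n\ge2$, and $D\subset\mathbb R^n$ is a nonempty open convex set that contains no line. A *barrier* is a function $\phi\in C^3(D)$ with positive definite Hessian that tends to $+\infty$ at the boundary of $D$. Following [1], let

$$
\kappa(x)=\max_{h\ne0}\frac{\nabla^3\phi(x)[h^3]}{2\|h\|_x^3},\qquad 
\nu(x)=\max_{h\neq0}\frac{(\nabla\phi(x)[h])^2}{\|h\|_x^2},\qquad 
\gamma(x)=\kappa(x)\sqrt{\nu(x)} .
$$

We put $\gamma=\gamma(\phi)=\sup_{x\in D}\gamma(x)$. Multiplying $\phi$ by a positive constant does not change $\gamma(x)$. A barrier is a $(1,\vartheta)$-SCBF if $\kappa(x)\le1$ and $\nu(x)\le\vartheta$ on $D$. We use freely that $|\nabla^3\phi(x)[h_1,h_2,h_3]|\le2\kappa(x)\prod_i\|h_i\|_x$; see [10, Appendix 1].

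Consider the conjugate function
$$\Phi(y)=\sup_{x\in D}\{-y^Tx-\phi(x)\}.$$
By Legendre duality [12, Theorem 26.5], $-\nabla\phi$ maps $D$ bijectively onto an open convex set $\Omega$. Its inverse is $X:=-\nabla\Phi$. The gradients of $\phi$ and $\Phi$ tend to infinity in norm at $\partial D$ and $\partial\Omega$, respectively.

At $x=X(y)$ we have $\nabla^2\Phi(y)=\nabla^2\phi(x)^{-1}$, and $\nabla^3\Phi(y)[k^3]=\nabla^3\phi(x)[h^3]$ for $h=\nabla^2\Phi(y)k$. So $\Phi$ has at $y$ the same value of $\kappa$ as $\phi$ has at $x$. We write $\kappa(y)$ and $\nu(y)$ for the values at $x=X(y)$. Then
$$
\nu(y)=\|y\|_y^2,\qquad \sqrt{\nu(y)}\;|\nabla^3\Phi(y)[k^3]|\le2\gamma(X(y))\,\|k\|_y^3. \tag{2}
$$

A vector $c\ne0$ is *admissible* if $c^Td>0$ for every nonzero recession direction $d$ of $\overline D$. The admissible vectors form a nonempty open cone. The function $\phi$ has an affine minorant $v^Tx+v_0$. Hence, for admissible $c$, the minimizer $x_c(\mu)=X(c/\mu)$ of $c^Tx/\mu+\phi(x)$ exists for all small $\mu>0$, locally uniformly in $c$. These points form the *central path*. We define
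$$
\operatorname{gap}_c(\mu)=c^Tx_c(\mu)-\inf_{x\in D}c^Tx .
$$

**Lemma 2.1.** *Let $c_j\to c$, $t_j\to\infty$ and $t_jc_j\in\Omega$. Then every limit point of $x_j=X(t_jc_j)$ minimizes $c^Tx$ over $\overline D$. If $c$ is admissible, then $(x_j)$ is bounded.*

**Proof.** For every $z\in D$, the optimality of $x_j$ gives
$$(c_j+v/t_j)^Tx_j\le c_j^Tz+(\phi(z)-v_0)/t_j .$$
This proves the first claim. If $(x_j)$ is unbounded, division by $|x_j|$ yields a recession direction $d\ne0$ with $c^Td\le0$. □

For admissible $c$ the gap therefore tends to zero, and
$$
\operatorname{gap}_c(1/t)=\int_t^\infty\nabla^2\Phi(sc)[c,c]\,ds. \tag{3}
$$
From $\phi(X(y))=-\Phi(y)-y^TX(y)$ we get $\phi(X(tc))\le O(1)+\int_{t_0}^t\operatorname{gap}_c(1/s)\,ds$. The left-hand side tends to infinity. So $\operatorname{gap}_c(\mu)=O(\mu^\rho)$ is possible only if $\rho\le1$.

## 3. Full Newton Step Method

In this section $\gamma$ is finite, but $\kappa(x)$ and $\nu(x)$ may be unbounded. Here and later,
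$$L:=1+2\gamma .$$
The next lemma replaces the usual properties of the Dikin ellipsoid.

**Lemma 3.1.** *Let $f$ be $\phi$ on $D$, or $\Phi$ on $\Omega$. Let $z$ be a point of its domain with $\nu(z)>0$, and let $r:=L\|h\|_z/\sqrt{\nu(z)}<1$. Then $z+h$ lies in the domain, and*
$$
(1-r)\nabla^2f(z)\preceq\nabla^2f(z+h)\preceq\frac{\nabla^2f(z)}{1-r},\qquad 
1-r\le\sqrt{\frac{\nu(z+h)}{\nu(z)}}\le\frac1{1-r}, \tag{4}
$$
$$
L\,\|\nabla f(z+h)-\nabla f(z)\|_z^*\le\frac r{1-r}\sqrt{\nu(z)}. \tag{5}
$$

**Proof.** Let $h\ne0$. We move along $z+sh$ as long as this point lies in the domain and $\nu>0$. Put $\ell(s)=\|h\|/\sqrt\nu$, evaluated at $z+sh$. For fixed $k\ne0$ we have $|(\ln\|k\|)'|\le\kappa\|h\|\le\gamma\ell$.

Differentiating $\nu=\nabla\phi^T(\nabla^2\phi)^{-1}\nabla\phi$ or $\nu=\nabla^2\Phi(y)[y,y]$ gives, in both cases,
$$|\nu'|\le2\sqrt\nu\,\|h\|+2\kappa\nu\|h\|.$$
Thus $|(\ln\sqrt\nu)'|\le(1+\gamma)\ell$. It follows that $|(1/\ell)'|\le L$, and hence
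$$\int_0^s\ell\le-\frac1L\ln(1-rs).$$
Since $2\gamma\le L$ and $1+\gamma\le L$, we obtain (4) at $z+sh$, with $rs$ in place of $r$. These bounds keep $\nu$ away from zero and keep $\nabla f$ bounded. So the argument continues up to $s=1$. Integrating the bound on the Hessian gives (5). □

We measure the distance to the central path by
$$
\delta(x,\mu)=\frac{L\,\|c/\mu+\nabla\phi(x)\|_x^*}{\sqrt{\nu(x)}} .
$$

> **Algorithm 3.1: Full Newton Step Method**
>
> **Input:** an admissible $c$; a point $x\in D$ and $\mu=\mu_0>0$ with $\delta(x,\mu)\le\frac1{12}$.
>
> **repeat**
>
> $\qquad\mu:=(1-\theta)\mu$, where $\theta=1/(8L)$;
>
> $\qquad x:=x+\Delta x$, where $\Delta x=-\nabla^2\phi(x)^{-1}(c/\mu+\nabla\phi(x))$.

**Theorem 3.2.** *After each iteration we have $x\in D$, $\delta(x,\mu)\le\frac1{12}$ and $c^Tx-\inf_{z\in D}c^Tz\le2\operatorname{gap}_c(\mu)$. If $\operatorname{gap}_c(\mu)\le B(\mu/\mu_0)^\rho$ for $\mu\le\mu_0$, where $\rho>0$, then the error is at most $\varepsilon\in(0,B)$ after*
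$$
\Big\lceil\frac{8(1+2\gamma)}\rho\,\ln\frac{2B}\varepsilon\Big\rceil \tag{6}
$$
*iterations.*

**Proof.** Since $\|\nabla\phi(x)\|_x^*=\sqrt{\nu(x)}$, the $\mu$-update leaves
$$\delta\le\frac{1/12+\theta L}{1-\theta}\le\frac14 .$$
Lemma 3.1 applies to $h=\Delta x$ with $r=\delta$, so the step is feasible. The new gradient of $c^Tx/\mu+\phi(x)$ is
$$\int_0^1\big(\nabla^2\phi(x+s\Delta x)-\nabla^2\phi(x)\big)\Delta x\,ds .$$
By (4), its dual norm at $x$ is at most $\frac{\delta}{2(1-\delta)}\|\Delta x\|_x$. Using (4) again to pass to the new point, we get
$$
\delta(x+\Delta x,\mu)\le\frac{\delta^2}{2(1-\delta)^{5/2}}<\frac1{12}.
$$

Now let $r=\delta(x,\mu)\le\frac1{12}$. Apply Lemma 3.1 to $\Phi$, at the point $y=-\nabla\phi(x)$ with $h=c/\mu-y$. It shows that $\bar x=x_c(\mu)$ exists, and that
$$L\|x-\bar x\|_{\bar x}/\sqrt{\nu(\bar x)}\le r(1-r)^{-5/2}<1 .$$
Hence $2\bar x-x\in D$, which gives the bound on the error. Finally, (6) follows from $1-\theta\le e^{-\theta}$. □

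## 4. The Least Local Complexity Number

### 4.1. Upper Bound

**Theorem 4.1.** *Let $f$ be a $(1,\vartheta)$-SCBF on $D$, let $0<\rho<1$, and put $p=(1-\rho)/(\rho\vartheta)$. Then the barrier $\phi=e^{pf}$ satisfies*
$$
\gamma(\phi)\le\min\Big\{\tfrac1{\sqrt2}+\sqrt{\vartheta\rho},\ \sqrt{\vartheta\rho+\tfrac34(1-\rho)}\Big\},
$$
*and $\operatorname{gap}_c(\mu)=O(\mu^\rho)$ for every admissible $c$.*

**Proof.** Put $s=p\nabla f(x)[h]$ and $w=(p\nabla^2f(x)[h,h])^{1/2}$, and scale $h$ so that $s^2+w^2=1$. Then
$$
\nabla\phi[h]=\phi s,\qquad\nabla^2\phi[h,h]=\phi,\qquad\nabla^3\phi[h^3]\le\phi\,\big(s^3+3sw^2+2w^3/\sqrt p\big).
$$
From $s^2\le p\vartheta w^2$ we get $s^2\le1-\rho$, so $\nu(x)\le(1-\rho)\phi(x)$. The factors $\phi(x)$ cancel in $\gamma(x)$. Since $(1-\rho)/p=\vartheta\rho$, we find
$$
\gamma(x)\le\max_{0\le s\le1}\Big\{\tfrac12\sqrt{1-\rho}\,(3s-2s^3)+\sqrt{\vartheta\rho}\,(1-s^2)^{3/2}\Big\}.
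$$
The first bound follows from $3s-2s^3\le\sqrt2$. The second follows from the Cauchy–Schwarz inequality and
$$\tfrac13(3s-2s^3)^2+(1-s^2)^3=1-s^4+\tfrac13s^6\le1 .$$

The point $x_c(\mu)$ lies on the central path of $f$, with parameter $\tau=p\mu\,\phi(x_c(\mu))$. Its gap is therefore at most $\vartheta\tau$ [9, Theorem 4.2.7]. Both $\mu$ and $\tau$ decrease with the gap. Along the path, $|df/d\ln\tau|$ equals the local parameter $\nu$ of $f$, and so is at most $\vartheta$. If $\tau_0$ corresponds to $\mu_0$, then for $\mu\le\mu_0$ we obtain
$$\tau/\tau_0\le(\mu/\mu_0)(\tau_0/\tau)^{p\vartheta}.$$
This means that $\tau/\tau_0\le(\mu/\mu_0)^\rho$. □

### 4.2. Lower Bound

The next theorem does not assume that $\gamma$ is finite.

**Theorem 4.2.** *Let $\phi$ be any barrier on $D$. For almost every admissible $c$ the following hold.*

*(i) There are arbitrarily small $\mu$ with $\gamma(x_c(\mu))>1/\sqrt2$.*

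*(ii) If $\operatorname{gap}_c(\mu)=O(\mu^\rho)$ with $0<\rho\le1$, then $\limsup_{\mu\to0}\gamma(x_c(\mu))\ge1/\sqrt{2-\rho}$.*

**Proof.** Let $Q$ be a closed coordinate cube of admissible vectors, and let $e_1$ be the first unit vector. By Lemma 2.1, $X(tc)$ is bounded for $c\in Q$ and large $t$. Since
$$t\,\nabla^2\Phi(tc)[e_1,e_1]=-\frac{\partial}{\partial c_1}X_1(tc),$$
the integral of $\nabla^2\Phi(tc)[e_1,e_1]$ over $c\in Q$ is $O(1/t)$. So the functions
$$I_T(c)=\int_T^{2T}\nabla^2\Phi(tc)[e_1,e_1]\,dt$$
have bounded integrals over $Q$. By Fatou's lemma, $\liminf_{T\to\infty}I_T(c)<\infty$ for almost every $c\in Q$. Countably many such cubes cover the admissible vectors. Fix a vector $c$ with this property that is not parallel to $e_1$.

Define the positive functions
$$
a(t)=\|c\|_{tc}^2,\qquad b(t)=\min_{s\in\mathbb R}\|e_1+sc\|_{tc}^2 ,
$$
and let $s(t)$ be the minimizer. The vectors $u=c/\sqrt a$ and $w=(e_1+s(t)c)/\sqrt b$ are orthonormal for $\nabla^2\Phi(tc)$. Since $tc=\sqrt\nu\,u$ and $s(t)$ is stationary,
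$$
\frac{ta'}a=\sqrt\nu\,\nabla^3\Phi[u,u,u],\qquad \frac{tb'}b=\sqrt\nu\,\nabla^3\Phi[u,w,w].
$$
Let $0<\xi\le1$. Applying (2) to the two unit vectors $\xi u\pm\sqrt{1-\xi^2}\,w$ and averaging, we get
$$
2\gamma(X(tc))\ge-\xi^3\,\frac{ta'}a-3\xi(1-\xi^2)\frac{tb'}b. \tag{7}
$$

Let $T\to\infty$ along a sequence on which $I_T(c)$ is bounded. By (3) and Markov's inequality, there is $t\in[T,2T]$ with
$$a(t)\le3\operatorname{gap}_c(1/T)/T\quad\text{and}\quad b(t)\le3I_T(c)/T .$$
Integrating (7) from a fixed $t_0$ to this $t$ gives
$$
2\int_{t_0}^t\gamma(X(sc))\frac{ds}s\ \ge\ (3\xi-2\xi^3)\ln t+\xi^3\ln\frac1{\operatorname{gap}_c(1/T)}-O(1).
$$
For $\xi=1/\sqrt2$, the first term on the right is $\sqrt2\ln t$ and the second tends to $+\infty$. This proves (i).

In case (ii), the right-hand side is at least $(3\xi-(2-\rho)\xi^3)\ln t-O(1)$. For $\xi=1/\sqrt{2-\rho}$ the coefficient of $\ln t$ is $2/\sqrt{2-\rho}$. □

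Every $D$ has a $(1,n)$-SCBF [8]. Letting $\rho\to0$ in Theorem 4.1 and using Theorem 4.2(i), we obtain the first main result.

**Corollary 4.3.** *For every nonempty open convex set $D$ of dimension $n\ge2$ that contains no line, the infimum of $\gamma(\phi)$ over all barriers $\phi$ on $D$ equals $1/\sqrt2$. It is not attained.*

Theorem 4.2(ii) is sharp on the Euclidean unit ball. Take $\phi(x)=\psi(|x|^2)$ with $\psi'(t)=(1-t)^{-1/\rho}$. Then the gap is $O(\mu^\rho)$, and
$$\nu\le\psi'^2/\psi'',\qquad \psi'\psi'''/\psi''^2=1+\rho .$$
For $\|h\|_x=1$, put $s=2\sqrt{\psi''}\,|x^Th|\le1$. Then
$$\sqrt\nu\,\nabla^3\phi[h^3]\le(1+\rho)s^3+3s(1-s^2)\le\frac2{\sqrt{2-\rho}} .$$

## 5. Local Complexity Number at a Vertex

From now on we assume that the origin is a *vertex* of $D$. This means that $0\in\overline D$ and that the tangent cone $K=\operatorname{cl}\bigcup_{\lambda>0}\lambda D$ is proper. Put $\mathcal C=\operatorname{int}K^*$. Every $c\in\mathcal C$ is admissible, and its central path converges to $0$.

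Let $\vartheta(K)$ be the infimum of the numbers $\vartheta$ for which $\operatorname{int}K$ has a $(1,\vartheta)$-SCBF $f$ with $f(\lambda x)=f(x)-\vartheta\ln\lambda$. This homogeneity implies $\nu(x)\equiv\vartheta$. Conjugation shows that $\vartheta(K^*)=\vartheta(K)$ [10, Theorem 2.4.4].

For $y\in\mathcal C\cap\Omega$ define
$$
Y(y)=y^TX(y),\qquad \omega(y)=\frac{\nu(y)}{Y(y)} .
$$
By (3),
$$\omega(c/\mu)=\frac{d\ln\operatorname{gap}_c(\mu)}{d\ln\mu}.$$
We say that $\phi$ has *order $\rho$* at the vertex if $\omega(tc)\to\rho$ as $t\to\infty$, for every $c\in\mathcal C$. We say that it has *order at least $\rho$* if $\liminf_{t\to\infty}\omega(tc)\ge\rho$ for every $c\in\mathcal C$.

Having an order is a mild condition. Suppose that $\phi$ is definable in the real field with exponentiation. This is so if $D$ and $\phi$ are given by finitely many algebraic operations, exponentials and logarithms. By Wilkie's theorem [13], $\omega(tc)$ is then eventually monotone. Its limit equals $\lim_{\mu\to0}\ln\operatorname{gap}_c(\mu)/\ln\mu$, and so lies in $[0,1]$.

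This limit does not depend on $c$. Given $c,c'\in\mathcal C$, choose $\lambda$ with $d=\lambda c'-c\in\mathcal C$. Monotonicity of $\nabla\Phi$ gives $d^TX(\lambda tc')\le d^TX(tc)$. Hence $\operatorname{gap}_{c'}(\mu/\lambda)=O(\operatorname{gap}_c(\mu))$, and the roles of $c$ and $c'$ can be exchanged.

### 5.1. A Limit of the Conjugate Function

The set $\Omega$ may be all of $\mathbb R^n$. Nevertheless, far from the origin, $\Phi$ behaves on $\mathcal C$ as if $\mathcal C$ were its domain.

**Lemma 5.1.** *Let $\gamma<\infty$.*

*(a) If $y\in\mathcal C\cap\Omega$ and $a\in K^*$, then $\sqrt{\nu(y)}\,\|a\|_y\le L\,a^TX(y)$. In particular, $\omega(y)\le L$.*

*(b) Let $Q\subset\mathcal C$ be compact and $0<\beta<1$. For all large $t$ and all $y\in tQ$, the inequality $L\|k\|_y\le\beta\sqrt{\nu(y)}$ implies $y+k\in K^*$.*

**Proof.** (a) Let $a\ne0$. By Lemma 3.1, the point
$$X(y)-\frac{\sqrt{\nu(y)}}{L\|a\|_y}\nabla^2\Phi(y)a$$
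lies in $\overline D\subset K$. So its inner product with $a$ is nonnegative. For the last claim take $a=y$.

(b) Suppose the claim is false. Then there are $t_j\to\infty$, $c_j\to c\in Q$ and $k_j$ such that
$$c_j+k_j\notin K^*,\qquad L\|t_jk_j\|_{t_jc_j}\le\beta\sqrt{\nu(t_jc_j)} .$$
After shrinking $k_j$, and changing its sign if necessary, we have $c_j+k_j\in\partial K^*$ and $c_j-k_j\in K^*$. As $K^*$ contains no line, $(k_j)$ is bounded, and we may assume that $k_j\to k$. Since $c\in\mathcal C$ and $c+k\in\partial K^*$, the points $c_j'=c_j+\beta^{-1/2}k_j$ converge to some $c'\notin K^*$.

Put $x_j=X(t_jc_j)$ and apply Lemma 3.1 to $\Phi$, with $r\le\sqrt\beta$. It gives $t_jc_j'\in\Omega$. By (5), $X(t_jc_j')-x_j$ lies in a fixed multiple of the ellipsoid $\{h:L\|h\|_{x_j}\le\sqrt{\nu(x_j)}\}$. By Lemma 3.1 for $\phi$, this ellipsoid lies in $(K-x_j)\cap(x_j-K)$, whose diameter is $O(|x_j|)$.

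Since $x_j\to0$, it follows that $X(t_jc_j')\to0$. By Lemma 2.1, the origin minimizes $c'^Tx$ over $\overline D$. This means $c'\in K^*$, a contradiction. □

**Lemma 5.2.** *Let $\gamma<\infty$, let $\phi$ have order at least $\rho>0$, and fix $c_0\in\mathcal C$. Along some sequence $t\to\infty$, the functions*
$$\Phi_t(y)=\frac{\Phi(ty)-\Phi(tc_0)}{\nu(tc_0)}$$
*converge in $C^2$, on compact subsets of $\mathcal C$, to a function $\Psi$. Define $\|\cdot\|_y$, $\nu=\|y\|_y^2$, $Y=-\nabla\Psi(y)[y]$ and $\omega=\nu/Y$ from $\Psi$. Then:*

*(a) $\nabla^2\Psi$ is positive definite and locally Lipschitz, and $-\nabla\Psi(y)\in K$;*

*(b) $\sqrt\nu\,|\nabla^3\Psi(y)[k^3]|\le2\gamma\|k\|_y^3$ wherever $\nabla^2\Psi$ is differentiable;*

*(c) $L\|k\|_y<\sqrt\nu$ implies $y+k\in\mathcal C$;*

*(d) $\rho\le\omega\le L$, and $\omega\equiv\rho$ if $\phi$ has order $\rho$.*

**Proof.** Fix $c\in\mathcal C$. The cone $K^*$ contains a basis, and $|x|=O(c^Tx)$ on $K$. So Lemma 5.1(a) gives
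$$\frac{\|tk\|_{tc}}{\sqrt{\nu(tc)}}\le\frac{M|k|}{\omega(tc)}\le\frac{2M}\rho|k|$$
for all $k$ and all large $t$, with $M$ independent of $t$.

Put $\nu_t(y)=\nabla^2\Phi_t(y)[y,y]$. By Lemma 3.1, $c$ has a neighborhood, independent of $t$, on which $\nu_t$ varies by a bounded factor and $\nabla^2\Phi_t/\nu_t$ is bounded. We have $\nu_t(c_0)=1$, and $\mathcal C$ is connected. Hence $\nu_t$, $1/\nu_t$ and $\nabla^2\Phi_t$ are bounded on each compact set, for large $t$.

Inequality (2) is unchanged by the rescaling, so the third derivatives are bounded as well. The vector $-\nabla\Phi_t(c_0)$ is bounded, because it lies in $K$ and its inner product with $c_0$ is $1/\omega(tc_0)$. The Arzelà–Ascoli theorem now yields $\Psi$, with a locally Lipschitz Hessian, $\nu>0$ and $-\nabla\Psi\in K$.

Properties (c) and (d) follow in the limit from Lemma 5.1 and the hypothesis. Property (c) implies that the Hessian is positive definite, since $\mathcal C$ contains no line. Finally, (2) gives
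$$\Big|\frac d{ds}\|k\|_{y+sk}^{-1}\Big|\le\frac{\gamma}{\sqrt{\nu(y+sk)}} .$$
The integrated form of this inequality passes to the limit, and gives (b). □

### 5.2. Computation for Homogeneous Functions

Call a function $g$ on the interior of a proper cone *normalized* if it has the following properties:

- it is $C^2$, with a positive definite and locally Lipschitz Hessian;
- it tends to $+\infty$ at the boundary;
- it satisfies $g(\lambda y)=g(y)-\ln\lambda$ for $\lambda>0$.

At points where the Hessian is differentiable, put
$$
\sigma_g(y)=\max\{\tfrac12\nabla^3g(y)[k^3]:\ \nabla g(y)[k]=0,\ \nabla^2g(y)[k,k]=1\}.
$$
Let $\sigma(g)$ be the essential supremum of $\sigma_g$. For $\sigma\ge0$ and $0<\rho\le1$ define
$$
G(\sigma,\rho)=\max_{u^2+w^2=1}\Big\{\frac{1+\rho}2(u^3+3uw^2)+\sqrt\rho\,\sigma w^3\Big\}. \tag{8}
$$

To evaluate (8), let $z\ge1$ solve $z-1/z=2\sqrt\rho\,\sigma/(1+\rho)$. In the orthonormal coordinates $\xi=(u+zw)/\sqrt{1+z^2}$ and $\eta=(zu-w)/\sqrt{1+z^2}$, we have
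$$
u^3+3uw^2+(z-1/z)w^3=\sqrt{1+z^2}\,(\xi^3+\eta^3/z).
$$
Hence $G(\sigma,\rho)=\frac{1+\rho}2\sqrt{1+z^2}$, which is strictly increasing in $\sigma$. In particular,
$$
G(\sigma,1)=\sqrt\vartheta\iff\sigma=\frac{\vartheta-2}{\sqrt{\vartheta-1}},\qquad\text{and}\qquad 2\le G(\sigma,1)^2\le\sigma^2+3. \tag{9}
$$
For the value of $\sigma$ in (9), $G(\sigma,\rho)$ is the number $\Gamma(\vartheta,\rho)$ of (1).

The case $p=0$ of the next lemma is Hildebrand's theorem [5, Theorem 2].

**Lemma 5.3.** *Let $g$ be normalized, $0<\rho\le1$ and $1+p\in\{\rho,1/\rho\}$. Put $F=(e^{pg}-1)/p$, with $F=g$ if $p=0$. Wherever $\nabla^2g$ is differentiable, the local parameter $\kappa_F$ of $F$ satisfies*
$$\kappa_F(y)\sqrt{\rho\,e^{pg(y)}}=G(\sigma_g(y),\rho).$$

**Proof.** Homogeneity gives
$$\nabla g[y]=-1,\qquad\nabla^2g[y,\cdot]=-\nabla g,\qquad\nabla^3g[y,\cdot,\cdot]=-2\nabla^2g .$$
Write $h=k-ay$ with $\nabla g[k]=0$, and put $w^2=\nabla^2g[k,k]$. The first three derivatives of $g$ in the direction $h$ are
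$$a,\qquad a^2+w^2,\qquad 2a^3+6aw^2+\nabla^3g[k^3].$$
With $u=\sqrt{1+p}\,a$, the chain rule gives
$$
\nabla F[h]=\frac{e^{pg}\,u}{\sqrt{1+p}},\qquad\nabla^2F[h,h]=e^{pg}(u^2+w^2), \tag{10}
$$
$$
\nabla^3F[h^3]=e^{pg}\Big(\frac{2+p}{\sqrt{1+p}}(u^3+3uw^2)+\nabla^3g[k^3]\Big).
$$
For both choices of $p$ we have $(2+p)/\sqrt{1+p}=(1+\rho)/\sqrt\rho$. Maximizing over $h$ proves the claim. □

**Lemma 5.4.** *If $g$ is normalized on $\mathcal C$ and $\sigma(g)<\infty$, then $G(\sigma(g),1)\ge\sqrt{\vartheta(K)}$.*

**Proof.** Put $G=G(\sigma(g),1)$. By Lemma 5.3, $\kappa_g\le G$ almost everywhere. If $g\in C^3$, then $G^2g$ is a logarithmically homogeneous $(1,G^2)$-SCBF on $\mathcal C$, and we are done.

In general we first smooth $g$. Take a smooth, locally finite partition of unity with compact supports on a cross-section of $\mathcal C$. Extend it to functions $\chi_j$ on $\mathcal C$ that are constant on rays. Near the support of $\chi_j$ define
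$$g_j(y)=\int g(Ay)\,\eta_j(A)\,dA,$$
where $\eta_j$ is a smooth probability density on the $n\times n$ matrices, supported near the identity. Each $g_j$ is smooth and has the same homogeneity as $g$.

Let the support of $\eta_j$ shrink. On a cross-section of the support of $\chi_j$, we then have $g_j\to g$ in $C^2$. Since $\nabla^2g$ is continuous, we also have there
$$|\nabla^3g_j[h^3]|\le(2G+o(1))\,(\nabla^2g[h,h])^{3/2}.$$

Now put $\tilde g=\sum_j\chi_jg_j$. The derivatives of $\sum_j\chi_j$ vanish. So $\nabla^3\tilde g$ equals $\sum_j\chi_j\nabla^3g_j$ plus terms that involve at most two derivatives of $g_j-g$. Choose $\eta_j$ so that the $j$th contribution to each error term, measured in the norm of $\nabla^2g$, is at most $2^{-j}\varepsilon$. For small $\varepsilon$, the function $\tilde g$ is then smooth and normalized, with $\kappa_{\tilde g}\le G+O(\varepsilon)$. Apply the smooth case and let $\varepsilon\to0$. □

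### 5.3. The Trade-off between Complexity Number and Order

**Theorem 5.5.** *Let $D$ have a vertex with tangent cone $K$. Let $\vartheta=\vartheta(K)$ and $0<\rho\le1$.*

*(i) Every barrier of order at least $\rho$ at the vertex satisfies $\gamma(\phi)\ge(\sqrt\vartheta-3)\sqrt\rho$.*

*(ii) Every barrier of order $\rho$ at the vertex satisfies $\gamma(\phi)\ge\Gamma(\vartheta,\rho)$.*

*(iii) If $D=\operatorname{int}K$, then $\Gamma(\vartheta,\rho)$ is the infimum of $\gamma(\phi)$ over the barriers of order $\rho$. It is attained if $\vartheta(K)$ is attained.*

**Proof.** In (i) and (ii) we may assume that $\gamma<\infty$. Take $\Psi$ from Lemma 5.2; the quantities $\nu$, $Y$, $\omega$ and the norms now refer to $\Psi$. We first construct a normalized function from one level set of $\Psi$.

The function $\Psi$ decreases strictly along rays, and does not increase in the directions of $K^*$. For $y,y'\in\mathcal C$ we have $\lambda y-y'\in K^*$ when $\lambda$ is large. Hence $\Psi$ maps every ray of $\mathcal C$ onto the same open interval $J$. For $\tau\in J$, define $g$ by
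$$\Psi(e^{g(y)}y)=\tau .$$
Then $g(\lambda y)=g(y)-\ln\lambda$. By the implicit function theorem, $g$ is $C^2$ with a locally Lipschitz Hessian.

By the theorems of Rademacher and Fubini, we can choose $\tau$ so that $\nabla^2\Psi$ is differentiable at almost every point of the level set $\{\Psi=\tau\}$. The Hessian of $g$ is then differentiable on the rays through these points.

Let $\Psi(y)=\tau$ and $\nabla g(y)[k]=0$, so that also $\nabla\Psi(y)[k]=0$. Write $g_2=\nabla^2g(y)[k,k]$ and, where it exists, $g_3=\nabla^3g(y)[k^3]$. The curve $s\mapsto e^{g(y+sk)}(y+sk)$ lies in the level set. Its first three derivatives at $s=0$ are $k$, $g_2y$ and $g_3y+3g_2k$. Differentiating $\Psi$ along this curve gives
$$
Yg_2=\|k\|_y^2,\qquad Yg_3=\nabla^3\Psi(y)[k^3]+3g_2\,\nabla^2\Psi(y)[k,y]. \tag{11}
$$

For $h=k-ay$, the first identity in (11) and $\omega\ge\rho$ give
$$
\nabla^2g(y)[h,h]=a^2+\frac{\|k\|_y^2}Y\ \ge\ \frac\rho2\,\frac{\|h\|_y^2}\nu .
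$$
So $\nabla^2g$ is positive definite. By Lemma 5.2(c) and homogeneity, $\nabla^2g(y)[h,h]\ge\rho/(2L^2)$ whenever $y\in\mathcal C$ and $y+h\in\partial\mathcal C$. On a segment that reaches $\partial\mathcal C$ at $s=0$, the second derivative of $g$ is therefore at least $\rho/(2L^2s^2)$. Thus $g\to\infty$ along every such segment. By convexity, $g\to\infty$ at $\partial\mathcal C$ [12, Theorem 7.5]. This shows that $g$ is normalized.

(i) Take $g_2=1$ in (11), so that $\|k\|_y=\sqrt Y$. By Lemma 5.2(b) and $\|y\|_y=\sqrt\nu$,
$$
\sigma_g(y)\le\frac\gamma{\sqrt\omega}+\frac32\sqrt\omega .
$$
The right-hand side is convex in $\sqrt\omega$, and $\rho\le\omega\le L$. At $\omega=\rho$ it is at most $\gamma/\sqrt\rho+\frac32$. At $\omega=L$ it is at most $2\sqrt L\le\gamma+\frac52$. Hence
$$\sigma(g)\le S:=\gamma/\sqrt\rho+\tfrac52 .$$
By Corollary 4.3 we have $S\ge3$. Lemma 5.4 and (9) now give $\vartheta\le S^2+3\le(S+\frac12)^2$, which proves (i).

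(ii) Here $\nu=\rho Y$. Since $\nabla Y(y)[y]=Y-\nu$, the function $Y$ is homogeneous of degree $1-\rho$. Consequently,
$$
\Psi(\lambda y)=\Psi(y)-Y(y)\int_1^\lambda s^{-\rho}\,ds. \tag{12}
$$
If $\rho<1$, letting $\lambda\to0$ shows that $\Psi+Y/(1-\rho)$ equals the constant $\sup J$. If $\rho=1$, then $\Psi-Y\ln\lambda$ is convex for every $\lambda>0$. So $Y$ is affine, and being homogeneous of degree zero, it is constant.

In both cases $Y$ has a constant value $Y_0>0$ on the level set. By (12),
$$
\Psi=\tau+Y_0F,\qquad\nu=\rho\,Y_0\,e^{pg},
$$
where $F$ is the function of Lemma 5.3 with $p=\rho-1$. Lemmas 5.2(b) and 5.3 give $\gamma\ge G(\sigma(g),\rho)$. By Lemma 5.4 and (9), $\sigma(g)\ge(\vartheta-2)/\sqrt{\vartheta-1}$. This proves (ii).

(iii) Let $f$ be a logarithmically homogeneous $(1,\vartheta')$-SCBF on $\operatorname{int}K$. Then $g=f/\vartheta'$ is normalized, and $G(\sigma(g),1)\le\sqrt{\vartheta'}$ by Lemma 5.3. Let $\phi$ be the function $F$ of that lemma with $p=1/\rho-1\ge0$. It is a barrier, and (10) gives $\nu(x)=\rho\,e^{pg(x)}$. Hence
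$$\gamma(\phi)=G(\sigma(g),\rho)\le\Gamma(\vartheta',\rho).$$
The gradient of $\phi$ is homogeneous of degree $-1/\rho$. So $x_c(\mu)=\mu^\rho x_c(1)$, and $\phi$ has order $\rho$. Now let $\vartheta'$ tend to $\vartheta$, or take $\vartheta'=\vartheta$ if this is possible. □

Since $\frac12(1+\rho)\ge\sqrt\rho$, formula (8) gives $\Gamma(\vartheta,\rho)\ge\sqrt{\vartheta\rho}$. For a barrier of order $\rho$, the quotient that governs (6) therefore satisfies
$$
\frac{\gamma(\phi)}\rho\ \ge\ \sqrt{\frac{\vartheta(K)}\rho}. \tag{13}
$$
Table 1 illustrates the trade-off.

**Table 1:** Least local complexity number on the nonnegative orthant of $\mathbb R^{100}$

| order $\rho$ | $1$ | $0.5$ | $0.1$ | $0.01$ | $\to0$ |
|---|---|---|---|---|---|
| $\Gamma(100,\rho)$ | $10$ | $7.08$ | $3.26$ | $1.30$ | $0.707$ |
| $\Gamma(100,\rho)/\rho$ | $10$ | $14.2$ | $32.6$ | $130$ | $\infty$ |

## 6. Complexity Numbers for Linear and Semidefinite Optimization

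For the cones of linear and semidefinite optimization, the loss of $3$ in Theorem 5.5(i) can be avoided. For these cones we can also treat barriers for which only an upper bound on the gap is known.

Suppose that $K^*$ has a chain of exposed faces
$$\{0\}=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_m=K^* .$$
We can take $m=n$ at any vertex of a polyhedron. For the cone of positive semidefinite matrices we can take for $m$ the size of the matrices. The proof of part (i) below adapts the classical argument of [9, Theorem 4.3.1].

**Theorem 6.1.** *Let $K^*$ have such a chain, let $\phi$ be a barrier on $D$, and let $0<\rho\le1$.*

*(i) If $\operatorname{gap}_c(\mu)=O(\mu^\rho)$ for every $c\in\mathcal C$, then $1+2\gamma(\phi)\ge\sqrt{m\rho}$.*

*(ii) If $\phi$ has order at least $\rho$ at the vertex, then $\gamma(\phi)\ge\sqrt{m\rho}$.*

**Proof.** Let $\gamma<\infty$ and $T>1$. Choose $a_i$ in the relative interior of $F_i$, and $z_i\in K$ exposing $F_{i-1}$. Then $z_i^Ta_i>0$, and $z_i^Ta_j=0$ for $j<i$. Replacing $a_j$ by $\varepsilon^ja_j$ with a small $\varepsilon>0$, we may assume that
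$$
z_i^Ta_i>T\sum_{j\ne i}z_i^Ta_j,\qquad 1\le i\le m. \tag{14}
$$
For $\lambda\in[1,T]^m$ and large $t$, put
$$
k_i=t\lambda_ia_i,\qquad y=\sum_ik_i\in\mathcal C,\qquad Y_i=k_i^TX(y),\qquad A_i=\|k_i\|_y^2 .
$$
Then $\sum_iY_i=Y$, and Lemma 5.1(a) gives $\sqrt{A_i\nu}\le LY_i$.

(i) Take all $\lambda_i=1$, and let $c=\sum_ia_i$. By (14), $y-(1+1/T)k_i\notin K^*$. So for fixed $\beta<1$ and large $t$, Lemma 5.1(b) gives $(1+1/T)L\sqrt{A_i}\ge\beta\sqrt\nu$. Hence $(1+1/T)L^2Y_i\ge\beta\nu$. Summing over $i$, we get
$$m\beta\,\omega(tc)\le(1+1/T)L^2 .$$
The hypothesis implies that $\limsup_{t\to\infty}\omega(tc)\ge\rho$. Letting $\beta\to1$ and $T\to\infty$ gives $m\rho\le L^2$.

(ii) Fix $0<\rho'<\rho$. By Lemma 5.2, there are arbitrarily large $t$ such that $\omega(y)\ge\rho'$ for all $\lambda\in[1,T]^m$. By (14), $y-2k_i\notin K^*$. So we can fix such a $t$ for which Lemma 5.1(b), with $\beta=\frac12$, also gives $4L\sqrt{A_i}\ge\sqrt\nu$ for all these $\lambda$. Since $Y_i\le Y\le\nu/\rho'$, the quotients $u_i=A_i/Y_i$ satisfy
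$$
\frac{\rho'}{16L^2}\le u_i\le\frac{L^2}{\rho'}. \tag{15}
$$
These bounds do not depend on $T$.

Write $\partial_i=\partial/\partial\ln\lambda_i$. Then
$$\partial_iY_i=Y_i-A_i,\qquad\partial_iA_i=2A_i+\nabla^3\Phi(y)[k_i^3]\ge2A_i-2\kappa A_i^{3/2}.$$
Using $2\kappa\sqrt{A_i}\le u_i+\kappa^2Y_i$, we obtain
$$
\partial_i\ln u_i\ \ge\ 1+u_i-2\kappa\sqrt{A_i}\ \ge\ 1-\kappa^2Y_i .
$$
Since $\kappa^2Y\le\gamma^2/\omega$, summation gives
$$\sum_i\partial_i\ln u_i\ge m-\gamma^2/\rho' .$$
We average this inequality over $(\ln\lambda_1,\dots,\ln\lambda_m)\in[0,\ln T]^m$. By (15), the average of the left-hand side is $O(1/\ln T)$. Letting $T\to\infty$ and $\rho'\to\rho$ completes the proof. □

We now combine Theorems 4.1, 4.2 and 6.1 with the $(1,n)$-SCBF of [8]. For $\rho=1$, that barrier itself gives the upper bound.

**Corollary 6.2.** *Let $\overline D$ be a polyhedron of dimension $n\ge2$ without lines, and let $0<\rho\le1$. Let $\gamma^*$ be the infimum of $\gamma(\phi)$ over all barriers with $\operatorname{gap}_c(\mu)=O(\mu^\rho)$ for every admissible $c$. Then*
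$$
\max\Big\{\frac1{\sqrt{2-\rho}},\ \frac{\sqrt{n\rho}-1}2\Big\}\ \le\ \gamma^*\ \le\ \sqrt{n\rho+\tfrac34(1-\rho)} .
$$

Finally we return to the self-dual problem of [1]. It has variables $x>0$ and affine slacks $s(x)>0$, and its linear objective equals $\sum_ix_is_i$. For $p>0$ the barrier
$$\phi(x)=\prod_{i=1}^n(x_is_i)^{-p}$$
has the usual central path. By Theorem 4.1 it satisfies $\gamma(x)<1/\sqrt2+1/\sqrt p$ on the whole domain, for every $n$.

The trade-off is also visible for the kernel functions of [1]. Consider the kernel with barrier term $(t^{1-q}-1)/(q-1)$, where $q>1$. Up to constants, it gives the barrier $\sum_i(x_is_i)^{(1-q)/2}$, for which [1, Table 2] gives $\gamma(x)\le\frac{q+1}{2q}\sqrt{2n}$ on the central path. Minimizing over the products $x_is_i$ shows that the gap of this fixed barrier is proportional to $\mu^\rho$, with $\rho=2/(q+1)$. The bound of [1] divided by $\rho$ is
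$$\frac{(q+1)^2}{4q}\sqrt{2n}>\sqrt{2n}.$$

## 7. Conclusions

The factor $\frac12$ observed in [1] is not a limit for the local complexity number. On every convex domain without lines, in every dimension at least two, the infimum is $1/\sqrt2$.

A finite local complexity number is enough for a full Newton step method. This answers the algorithmic question of [1] for barriers on which $\gamma(x)$ is bounded over the whole domain. We do not claim this property for the kernel-based barriers of that paper.

The iteration bound depends on $\gamma/\rho$. By (13), no barrier of order $\rho>0$ at a vertex brings this quotient below $\sqrt{\vartheta(K)}$. This is a statement about the bound (6), and not about the actual running time of every method.

One point remains open. If a barrier has only order at least $\rho$, we do not know whether $\gamma(\phi)\ge\Gamma(\vartheta(K),\rho)$ still holds. For polyhedral and semidefinite cones, Theorems 4.1 and 6.1 determine the infimum of $\gamma^2$ in this class to within $\frac34(1-\rho)$.
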